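# A SHORT PROOF OF THE SHARP CONVERGENCE ESTIMATE FOR PRECONDITIONED INVERSE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a symmetric positive definite matrix $A$ and preconditioners with $\|I-B^{-1}A\|_A\le\gamma<1$, Neymeyr determined the largest Rayleigh quotient that one step of preconditioned inverse iteration (PINVIT) can produce. We prove his theorem by completing a square and comparing two convex functions with their chords. The proof covers the exact bound, its attainment, and the convergence of the iterates to an eigenpair, for eigenvalues of any multiplicity.

## 1. Introduction

Consider a real symmetric positive definite matrix $A$ with distinct eigenvalues $0<\lambda_1<\dots<\lambda_n$, which may be multiple. One step of PINVIT replaces a vector $x\ne0$ by

$$x'=x-B^{-1}(Ax-\lambda x),\qquad \lambda=\lambda(x):=\frac{(x,Ax)}{(x,x)}. \tag{1.1}$$

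We write $|v|$ for the Euclidean norm and $\|v\|_A=(v,Av)^{1/2}$. For fixed $\gamma\in[0,1[$, a preconditioner $B^{-1}$ is called *admissible* if it is symmetric positive definite and

$$\|I-B^{-1}A\|_A\le\gamma. \tag{1.2}$$

Our aim is an elementary, self-contained proof of the following result of Neymeyr [6, Theorem 1.1].

**Theorem 1.1.** *Let $x^{(j)}$ be the iterates of PINVIT with $x^{(0)}\neq0$ and admissible preconditioners, which may change from step to step. Then the Rayleigh quotients $\lambda^{(j)}=\lambda(x^{(j)})$ are well defined and nonincreasing, and $(x^{(j)},\lambda^{(j)})$ converges to an eigenpair of $A$. For a single step (1.1), with $\lambda'=\lambda(x')$, the following holds.*

(1) *If $\lambda\in\{\lambda_1,\lambda_n\}$, then $x$ is an eigenvector and $x'=x$. If $\lambda=\lambda_i$ with $1<i<n$, then $\lambda'\le\lambda_i$, with equality exactly when $x$ is an eigenvector.*

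(2) *Let $p:=\lambda_i<\lambda<\lambda_{i+1}=:q$, and put*

$$m=p+q-\lambda,\qquad \Delta=(\lambda-p)(q-\lambda),\qquad N=\lambda p+\lambda q-p^2-q^2 .$$

*The maximum of $\lambda'$ over all $x$ with $\lambda(x)=\lambda$ and all admissible preconditioners is*

$$\lambda_{i,i+1}(\lambda,\gamma)=\frac{\lambda pq\,m^2}{\gamma^2\Delta N-2\gamma\Delta\sqrt{pq}\,\sqrt{pq+(1-\gamma^2)\Delta}-\lambda m(N-pq)}. \tag{1.3}$$

*The unit vectors that attain it, with a suitable preconditioner, are those of the form*

$$x_{i,i+1}=\omega_1x_i+\omega_2x_{i+1},\qquad \omega_1^2=\frac{q-\lambda}{q-p},\quad \omega_2^2=\frac{\lambda-p}{q-p}, \tag{1.4}$$

*where $x_i$ and $x_{i+1}$ are unit eigenvectors for $\lambda_i$ and $\lambda_{i+1}$. Moreover,*

$$\Phi_{i,i+1}(\lambda,\gamma):=\frac{\lambda_{i,i+1}(\lambda,\gamma)-\lambda_i}{\lambda-\lambda_i}<1. \tag{1.5}$$

The proof yields (1.3) in the shorter form

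$$\lambda_{i,i+1}(\lambda,\gamma)=\frac{\lambda}{r^2+\Delta\,(r-\gamma)^2/m^2},\qquad r:=\sqrt{1+(1-\gamma^2)\frac{\Delta}{pq}}\;>1. \tag{1.6}$$

For $\gamma=0$ this is the bound $(p^{-1}+q^{-1}-m^{-1})^{-1}$ for exact inverse iteration.

The original proof occupies the two papers [5, 6]. It locates the maximum of the Rayleigh quotient on a cone of possible iterates and then compares such cones along curves of maximizers. Knyazev and Neymeyr [3] derived the more convenient estimate

$$\frac{\lambda'-p}{q-\lambda'}\le\sigma^2\,\frac{\lambda-p}{q-\lambda},\qquad \sigma=\gamma+(1-\gamma)\frac pq, \tag{1.7}$$

valid in case (2). In [4] they shortened its proof by means of a gradient flow and asked for a proof at textbook level.

The closest earlier work, and the simplest proof known to us, is that of Argentati, Knyazev, Neymeyr, Ovtchinnikov and Zhou [1]. They show that a worst pair $(x,x')$ exists, check a constraint qualification, and apply the Karush–Kuhn–Tucker conditions. A sign analysis of the multipliers gives a cubic with at most two positive roots, which confines the pair to an invariant plane. They then solve the planar problem and compare the possible planes. The older argument of D'yakonov and Orekhov [2], as presented by Yserentant [7], is short but does not give the sharp bound.

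The proof below needs neither optimality conditions nor a reduction of the dimension. It rests on the inequality

$$2(x,y)\le(x,Wx)+(y,W^{-1}y) \tag{1.8}$$

for symmetric positive definite $W$, which is the expansion of $(y-Wx,W^{-1}(y-Wx))\ge0$. A scalar weight $W$ gives the classical unsharp estimate. The new observation is that an explicit combination of $I$ and $A^{-1}$ gives the sharp one.

Section 2 provides two known elementary facts, with proofs. Section 3 defines the weight and proves Theorem 1.1 together with (1.7).

## 2. Elementary bounds on level sets of the Rayleigh quotient

The step (1.1) commutes with scaling of $x$, so we assume $|x|=1$ whenever a single step is considered. We use the scale invariant quantities

$$h(x)=\frac{(x,Ax)(x,A^{-1}x)}{(x,x)^2},\qquad R(x)=\gamma^2+(1-\gamma^2)h(x).$$

For $|x|=1$ we have $h(x)=\lambda(x,A^{-1}x)$, and the vector $w=x-\lambda A^{-1}x$ satisfies

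$$\|w\|_A^2=\lambda\,(h(x)-1). \tag{2.1}$$

Hence $h(x)\ge1$ and $R(x)\ge1$, with equality exactly for eigenvectors.

### 2.1. The set of possible iterates

The possible iterates fill a ball around $\lambda A^{-1}x$. This description and its proof by a reflection come from [5]; see also [4]. We write the ball in expanded form.

**Lemma 2.1.** *Let $|x|=1$. A vector $y$ equals $x'$ for some admissible preconditioner if and only if*

$$\lambda^{-1}(y,Ay)+R(x)\le2(x,y). \tag{2.2}$$

*Proof.* We have $\|y-\lambda A^{-1}x\|_A^2=(y,Ay)-2\lambda(x,y)+\lambda h(x)$. By (2.1), inequality (2.2) therefore says that

$$\|y-\lambda A^{-1}x\|_A\le\gamma\|w\|_A.$$

Every iterate satisfies this, since $x'-\lambda A^{-1}x=(I-B^{-1}A)w$.

Conversely, write $y-\lambda A^{-1}x=\theta u$ with $0\le\theta\le\gamma$ and $\|u\|_A=\|w\|_A$. Let $H$ be the $A$-orthogonal reflection along $w-u$, or $H=I$ if $u=w$. Then $Hw=u$, and $H$ is $A$-selfadjoint with eigenvalues in $\{1,-1\}$. Thus $B^{-1}=(I-\theta H)A^{-1}$ is admissible and gives $x'=y$. □

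In particular $(x,x')>0$, so $x'\ne0$. Combining (2.2) with (1.8) for $W=R(x)I$ gives $\lambda^{-1}(x',Ax')\le|x'|^2/R(x)$, that is,

$$\lambda'\le\lambda/R(x). \tag{2.3}$$

This is the classical estimate mentioned in the introduction; cf. [7, Lemma 3.2].

### 2.2. Chords of convex functions

Let $p<q$ be consecutive eigenvalues and let $V$ be the sum of their eigenspaces. For a function $f$, let $\ell_f$ denote the affine function that agrees with $f$ at $p$ and $q$. The next lemma is the standard argument behind Temple's inequality.

**Lemma 2.2.** *If $f$ is strictly convex on $]0,\infty[$ and $v\neq0$, then*

$$(v,f(A)v)\ge\ell_f(\lambda(v))\,|v|^2,$$

*with equality if and only if $v\in V$.*

*Proof.* Outside $[p,q]$ we have $f>\ell_f$, and no eigenvalue lies in $]p,q[$. So $f(A)-\ell_f(A)$ is positive semidefinite with kernel $V$. Since $\ell_f$ is affine, $(v,\ell_f(A)v)=\ell_f(\lambda(v))|v|^2$. □

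The chord of $1/t$ is $(p+q-t)/(pq)$, and $\lambda m=pq+\Delta$. Hence every $x$ with $\lambda(x)=\lambda$ satisfies

$$h(x)\ge h_*:=\frac{\lambda m}{pq}=1+\frac{\Delta}{pq},\qquad\text{with equality if and only if } x\in V. \tag{2.4}$$

## 3. Sharp estimates and convergence of PINVIT

### 3.1. The estimate for the Rayleigh quotient

Fix $\lambda\in\,]p,q[$. The number $r$ in (1.6) satisfies $r^2=\gamma^2+(1-\gamma^2)h_*$. We can therefore define

$$b:=\frac{1-\gamma^2}{r+\gamma}=\frac{r-\gamma}{h_*}>0,\qquad W:=r\,(\gamma I+b\lambda A^{-1}). \tag{3.1}$$

The matrix $W$ is symmetric positive definite. For a unit vector $x$ with $\lambda(x)=\lambda$ we have

$$(x,Wx)=r^2+rb\,(h(x)-h_*),\qquad R(x)=r^2+(r+\gamma)b\,(h(x)-h_*). \tag{3.2}$$

The unit vectors in $V$ with Rayleigh quotient $\lambda$ are exactly the vectors (1.4). Let $x_*$ be any one of them and put $y_*=Wx_*$. We first show that $y_*$ is an iterate, and then that no iterate is worse.

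**Lemma 3.1.** *Some admissible preconditioner maps $x_*$ to $y_*$ under (1.1), and $\lambda(y_*)$ equals the value in (1.6).*

*Proof.* Since $h(x_*)=h_*$, equation (3.2) gives $(x_*,y_*)=R(x_*)=r^2$. By (3.1),

$$\lambda^{-1}(y_*,Ay_*)=r^2(\gamma^2+2\gamma b+b^2h_*)=r^2\big(\gamma^2+b(r+\gamma)\big)=r^2. \tag{3.3}$$

So (2.2) holds with equality, and Lemma 2.1 provides the preconditioner.

On $V$ we have $pqA^{-1}=mI-(A-\lambda I)$. Together with $bh_*=r-\gamma$, this gives

$$y_*=r\Big(r\,x_*-\frac{r-\gamma}{m}\,(A-\lambda I)x_*\Big).$$

The residual $(A-\lambda I)x_*$ is orthogonal to $x_*$, and by (1.4) its squared length is $\Delta$. Hence $|y_*|^2=r^2\big(r^2+\Delta(r-\gamma)^2/m^2\big)$. With (3.3), this is the claimed value of $\lambda(y_*)$. □

**Lemma 3.2.** *If $\lambda(x)=\lambda$ and the preconditioner is admissible, then $\lambda'\le\lambda(y_*)$. Equality implies $x\in V$.*

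*Proof.* Let $|x|=1$, and suppose first that $\gamma>0$. By (2.2) and (1.8),

$$\lambda^{-1}(x',Ax')+R(x)\le2(x,x')\le(x,Wx)+(x',W^{-1}x').$$

Now $\lambda^{-1}A-W^{-1}=f(A)$, where

$$f(t)=\frac t\lambda-\frac{t}{r(\gamma t+b\lambda)}$$

is strictly convex on $[0,\infty[$ and $f(0)=0$. Lemma 2.2, (3.2) and (2.4) give, with $c=\gamma b>0$,

$$\ell_f(\lambda')\,|x'|^2\le(x',f(A)x')\le-c\,(h(x)-h_*)\le0. \tag{3.4}$$

For $(x,x')=(x_*,y_*)$ every inequality used is an equality, because (2.2) is tight, $y_*=Wx_*$, and both vectors lie in $V$.

If $\gamma=0$, then $x'=\lambda A^{-1}x$, and we take $f(t)=t^2-\lambda t/h_*$ instead. Here $(x',f(A)x')=\lambda^2(1-h(x)/h_*)$. So (3.4) holds with $c=\lambda^2/h_*$, again with equality for $(x_*,y_*)$.

In both cases

$$\ell_f(\lambda')\le0=\ell_f(\lambda(y_*)).$$

Strict convexity gives $\ell_f(0)<f(0)=0$, so the affine function $\ell_f$ is strictly increasing. Thus $\lambda'\le\lambda(y_*)$. If equality holds, then (3.4) forces $h(x)=h_*$, so $x\in V$. □

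*Proof of Theorem 1.1, statements (1) and (2).* By (2.3), $\lambda'<\lambda$ unless $x$ is an eigenvector, in which case $x'=x$. A vector with Rayleigh quotient $\lambda_1$ or $\lambda_n$ is an eigenvector. This proves the monotonicity and statement (1).

Lemmas 3.1 and 3.2 show that the maximum in (2) is the value (1.6) and that the unit vectors attaining it are the vectors (1.4). Since $r>1$, this value is less than $\lambda$, which is (1.5).

It remains to identify (1.6) with (1.3). Multiply the numerator and denominator of (1.6) by $pq\,m^2$, and use

$$pq\,r^2=pq+(1-\gamma^2)\Delta=\lambda m-\gamma^2\Delta,\qquad m^2+\Delta=pq-N .$$

The denominator becomes

$$pq\,r^2(m^2+\Delta)+\gamma^2\Delta pq-2\gamma\Delta pq\,r=\gamma^2\Delta N-2\gamma\Delta pq\,r-\lambda m(N-pq),$$

which is the denominator of (1.3). □

### 3.2. Convergence of the iterates

The estimate of Knyazev and Neymeyr can be read off from $W$.

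**Corollary 3.3.** *Under the assumptions of Theorem 1.1(2), estimate (1.7) holds.*

*Proof.* For $v=v_1x_i+v_2x_{i+1}$ with $v_1\ne0$ we have $(\lambda(v)-p)/(q-\lambda(v))=(v_2/v_1)^2$. Applying $W$ multiplies $v_2/v_1$ by

$$\frac{\gamma+b\lambda/q}{\gamma+b\lambda/p}=\tau+(1-\tau)\frac pq,\qquad \tau=\frac{\gamma}{\gamma+b\lambda/p}.$$

Since $m<q$, we have $\gamma+b\lambda/p\ge\gamma+bh_*=r>1$. Hence $\tau\le\gamma$, and the positive factor above is at most $\sigma$. This proves (1.7) for $\lambda(y_*)$ in place of $\lambda'$. The general case follows from Lemma 3.2, because $(t-p)/(q-t)$ increases for $t<q$. □

To obtain convergence of the vectors we sum the step lengths, as Yserentant [7] does for the smallest eigenvalue.

*Proof of Theorem 1.1, convergence.* If some iterate is an eigenvector, the sequence is constant from then on. Otherwise $\lambda^{(j)}$ decreases strictly, so it eventually stays in one interval $]\lambda_i,\lambda_{i+1}[$. Corollary 3.3 then gives $\lambda^{(j)}-\lambda_i=O(\sigma^{2j})$ with $\sigma<1$. By (2.3),

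$$(1-\gamma^2)\big(h(x^{(j)})-1\big)\le\frac{\lambda^{(j)}}{\lambda^{(j+1)}}-1=O(\sigma^{2j}).$$

Since $x'-x=-B^{-1}Aw$ and $\|B^{-1}A\|_A\le1+\gamma$, equation (2.1) yields

$$\varepsilon_j:=\frac{\|x^{(j+1)}-x^{(j)}\|_A}{\|x^{(j)}\|_A}\le(1+\gamma)\sqrt{h(x^{(j)})-1}=O(\sigma^j).$$

The iterates are nonzero, and step $j$ changes their $A$-norm by a factor in $[1-\varepsilon_j,1+\varepsilon_j]$. As $\sum_j\varepsilon_j<\infty$, the norms are bounded above and bounded away from zero. Consequently $\sum_j\|x^{(j+1)}-x^{(j)}\|_A<\infty$, and $x^{(j)}$ has a limit $x^{(\infty)}\ne0$. By continuity, $h(x^{(\infty)})=1$ and $\lambda(x^{(\infty)})=\lambda_i$. So $(x^{(\infty)},\lambda_i)$ is an eigenpair. □

## 4. Conclusion

The sharp bound for PINVIT follows from the single chain of inequalities (3.4), which holds for all vectors on the level set and all admissible preconditioners. The spectrum enters only through the fact that $p$ and $q$ are consecutive eigenvalues. For this reason multiple eigenvalues need no separate treatment, and no other pairs of eigenvalues have to be compared.

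On $V$, the weight $W$ is a multiple of $(A+\alpha I)^{-1}$ with $\alpha=\gamma pq/(b\lambda)$. This recovers the observation of [5] that the worst step is a step of shifted inverse iteration. Extending it to the whole space as a combination of $I$ and $A^{-1}$ makes both $(x,Wx)$ and $R(x)$ affine in the one number $h(x)$, so that they can be compared directly.
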